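\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=23mm]{geometry}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Def}{Def}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}

\title{Identification after the last exposure\\ in staggered DID-IV designs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Policies used as instruments often reach every unit in the end. From that date on, a staggered instrumented difference-in-differences (DID-IV) design has no control group. Only comparisons between exposed cohorts remain, and these are the comparisons that bias two-way fixed effects instrumental variable regressions. We show that they can identify the missing counterfactual trends, and hence all later first stages and complier effects, with no model for the first stage. For a general model of the complier effects and almost every first stage, a counting condition is necessary and sufficient for local identification at regular points, and its strict form gives global identification. In effect, a control group is worth two restrictions per period. With many cohorts, a purely ordinal restriction suffices in the limit. When complier effects follow approximately parallel trends, we give a closed-form estimator and prove that it attains the minimax rate.
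\end{abstract}

\section{Introduction}\label{sec1}
A staggered instrumented difference-in-differences (DID-IV) design uses the date at which a policy reaches each unit as an instrument for a treatment. It is usually implemented by a two-way fixed effects instrumental variable (TWFEIV) regression. Miyaji (2024a) decomposes this regression into Wald-DID estimators and traces its negative weights to ``bad comparisons'', in which exposed cohorts serve as controls. He obtains a causal interpretation when the effects of the instrument on both the treatment and the outcome are stable over time. Robust estimators avoid this assumption by discarding the bad comparisons.

Discarding them has a cost. School reforms and broadband programs are typically rolled out until everyone is covered, and after the last cohort is exposed, every comparison is a bad one. Robust estimators then say nothing about the long run, about the last cohort, or about the policy once it is fully in place. The researcher must either give up these questions or model the dynamics of the first stage, although the pace of take-up often differs widely across places.

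In this paper, we show that the bad comparisons can answer these questions. The bias of a comparison between two exposed cohorts is proportional to the difference in their treatment effects times the unknown level of the first stage. If treatment effects differ across cohorts and have some structure, the bias therefore reveals the first stage, and with it the counterfactual trends. We restrict only the cohort specific local average treatment effects on the treated (CLATTs). The effects of the instrument on the treatment and on the outcome need be neither stable nor homogeneous.

First, we characterize the restrictions that deliver identification. Suppose there are $K$ cohorts whose CLATTs differ within each period. Take any model of the CLATTs, linear or not. If it leaves fewer than $(K-2)m$ degrees of freedom in every set of $m$ periods after the last exposure, then all these CLATTs are point identified for almost every first stage. At regular points of the model, the weak inequality is necessary and sufficient for local identification (Theorem \ref{thm1}).

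Second, we find the exact number of cohorts needed in the leading models (Theorem \ref{thm2}). It is three if the CLATT depends only on the cohort or only on the length of exposure, four with additive cohort and period effects, five with all three effects, and $r+3$ in a factor model of rank $r$. The models with period effects identify nothing after the last exposure in a sharp DID design. Imperfect compliance is what makes them informative.

Third, we show that no functional form is needed when there are many cohorts (Theorem \ref{thm3}). For example, if the ranking of cohorts by their CLATT persists, the identified set typically has diameter of order at most $1/K$.

Finally, we study estimation when the CLATTs follow approximately parallel trends (Theorem \ref{thm4}). We derive the minimax rate jointly in the sample size, the number of groups, the strength of identification and the size of the violation. A closed-form estimator attains it. When identification is strong and the violation is negligible, the rate is the one available with a never exposed cohort.

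The paper proceeds as follows. Section \ref{sec2} describes the design, Section \ref{sec3} gives the identification results, and Section \ref{sec4} treats estimation. Section \ref{sec5} contains extensions and Section \ref{sec6} concludes. Proofs are in the Appendix.

\subsection{Related literature}
DID-IV designs were formalized by de Chaisemartin (2010) and Hudson, Hull and Liebersohn (2017), and extended to staggered exposure by Miyaji (2024b). Chen, Sant'Anna and Xie (2025) and Raaschou-Pedersen (2026) add covariates. These methods need a cohort that is unexposed in the period of interest. Our starting point is Appendix C of Miyaji (2024a), which isolates the periods after the last exposure as a bias term of the TWFEIV estimand. The form of that term, a weighted difference of two local effects, goes back to de Chaisemartin and D'Haultf{\oe}uille (2018). Our contribution is to invert it and to determine when the inversion is possible.

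In sharp designs, Goodman-Bacon (2021) describes the bad comparisons, and Borusyak, Jaravel and Spiess (2024) show that unrestricted long-run effects are not identified without never treated units. Existing remedies restrict the effect of the policy itself. They take its path to be common to all cohorts (see Sun and Abraham, 2021), assume that it levels off (Dube et al., 2025), or bound its heterogeneity (Kwon and Sun, 2025). Alternatively, de Chaisemartin et al.\ (2024) use units whose dose is arbitrarily close to zero. We need none of these conditions. The unknown common trend resembles the ``missing intercept'' of macroeconomics (Wolf, 2023). Our basic equation is a panel model with heterogeneous slopes and a common factor (Chamberlain, 1992; Pesaran, 2006), with the special feature that the factor loading equals the slope.

Several of our tools are classical. Generic identification by counting dimensions appears in McManus (1992). The linear part of our criterion is a matroid intersection formula in the sense of Edmonds (1970), akin to the counts for parallel redrawings in Whiteley (1996); we prove it directly. The proof of Theorem \ref{thm3} combines a net with small-ball probabilities, as in Rudelson and Vershynin (2008). Our estimator splits the sample as in Angrist and Krueger (1995), and one term of its rate mirrors the many weak instruments threshold of Mikusheva and Sun (2022).

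\section{Staggered DID-IV designs without a never exposed cohort}\label{sec2}
\subsection{Set up}
For unit $i$ in period $t\in\{1,\dots,T\}$, we observe an outcome $Y_{i,t}\in\R$, a treatment $D_{i,t}\in\{0,1\}$ and an instrument $Z_{i,t}\in\{0,1\}$. Let $D^e_{i,t}$ be the potential treatment under first exposure at date $e$, and $D^\infty_{i,t}$ the potential treatment under no exposure. All means are finite. The following assumptions collect Assumptions 1--7 of Miyaji (2024a). We add that the instrument is relevant, that nobody is exposed in period 1, and that everybody is eventually exposed.

\begin{Assumption}[Staggered and complete exposure]\label{as1}
$Z_{i,t}=\mathbf{1}\{t\ge E_i\}$, where $E_i$ takes $K\ge2$ values $2\le e_1<\dots<e_K=L\le T$.
\end{Assumption}
\begin{Assumption}[No carryover and exclusion]\label{as2}
Potential outcomes depend only on the current treatment, so that $Y_{i,t}=Y_{i,t}(D_{i,t})$ with $D_{i,t}=D^{E_i}_{i,t}$.
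\end{Assumption}
\begin{Assumption}[No anticipation, monotonicity and relevance]\label{as3}
For $t<e$, $D^e_{i,t}=D^\infty_{i,t}$. For $t\ge e$, $D^e_{i,t}\ge D^\infty_{i,t}$ and $\pi_{e,t}\equiv Pr(D^e_{i,t}>D^\infty_{i,t}\mid E_i=e)>0$.
\end{Assumption}
\begin{Assumption}[Parallel trends in the treatment and the outcome]\label{as4}
The trends
\[
\zeta_t\equiv E[D^\infty_{i,t}-D^\infty_{i,1}\mid E_i=e],\qquad
\lambda_t\equiv E[Y_{i,t}(D^\infty_{i,t})-Y_{i,1}(D^\infty_{i,1})\mid E_i=e]
\]
do not depend on $e$.
\end{Assumption}

We call $\pi_{e,t}$ the first stage. The CLATT of cohort $e$ in period $t\ge e$ is
\[
\beta_{e,t}\equiv E[Y_{i,t}(1)-Y_{i,t}(0)\mid E_i=e,\ D^e_{i,t}>D^\infty_{i,t}].
\]
Let $P=\{L,\dots,T\}$ be the periods in which everyone is exposed, and let $H=|P|$. Let $\cC$ be the set of $KH$ cells $(e,t)$ with $t\in P$. We write $\beta$ and $\pi$ for the arrays of CLATTs and first stages on $\cC$.

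\subsection{What the data reveal}
Define the observed changes $x_{e,t}=E[D_{i,t}-D_{i,1}\mid E_i=e]$ and $y_{e,t}=E[Y_{i,t}-Y_{i,1}\mid E_i=e]$. They equal $\zeta_t$ and $\lambda_t$ when $t<e$. Since $Y_{i,t}-Y_{i,t}(D^\infty_{i,t})=(D_{i,t}-D^\infty_{i,t})(Y_{i,t}(1)-Y_{i,t}(0))$, for $t\ge e$ we have
\begin{equation}\label{basic}
x_{e,t}=\zeta_t+\pi_{e,t},\qquad y_{e,t}=\lambda_t+\beta_{e,t}(x_{e,t}-\zeta_t).
\end{equation}
For $t<L$, cohort $L$ reveals $(\zeta_t,\lambda_t)$, so every earlier CLATT is identified. The next lemma describes exactly what is known afterward.

\begin{Lemma}\label{lem1}
Suppose Assumptions \ref{as1}--\ref{as4} hold. Trends $(\zeta'_t,\lambda'_t)_{t\in P}$ are compatible with these assumptions and the distribution of the data if and only if
\begin{equation}\label{feas}
0<x_{e,t}-\zeta'_t\le E[D_{i,t}\mid E_i=e]\quad\text{for all }(e,t)\in\cC.
\end{equation}
The associated CLATTs are $\beta'_{e,t}=(y_{e,t}-\lambda'_t)/(x_{e,t}-\zeta'_t)$.
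\end{Lemma}
\begin{proof} Given in Appendix \ref{apA}. \end{proof}

Because $\lambda'_t$ is free, each CLATT on $\cC$ can take any real value. Some further restriction is therefore unavoidable. Writing $\zeta'=\zeta+u$ and $\lambda'=\lambda+v$, the observationally equivalent CLATTs solve
\begin{equation}\label{equiv}
(\beta'_{e,t}-\beta_{e,t})(\pi_{e,t}-u_t)=\beta_{e,t}u_t-v_t\equiv\psi_{e,t}(u,v).
\end{equation}
If $\pi_{e,t}$ does not vary with $e$, as in a sharp design, changing $v_t$ adds a constant to all the CLATTs of period $t$. No model with free period effects can then identify them.

\section{Identification after the last exposure}\label{sec3}
\subsection{Inverting the bias of a bad comparison}
By \eqref{basic}, the Wald-DID estimand between two exposed cohorts $k$ and $l$ with $x_{k,t}\ne x_{l,t}$ is
\begin{equation}\label{bias}
\frac{y_{k,t}-y_{l,t}}{x_{k,t}-x_{l,t}}=\beta_{k,t}+\frac{\beta_{k,t}-\beta_{l,t}}{x_{k,t}-x_{l,t}}\,\pi_{l,t}.
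\end{equation}
If the two CLATTs are known and different, this is an equation for $\pi_{l,t}$.

As a numerical example, let three cohorts have $(x_{e,t},y_{e,t})$ equal to $(0.20,11)$, $(0.15,12)$ and $(0.13,8)$. Suppose the first two have stable CLATTs of $60$ and $100$, learned before period $L$. Their Wald-DID is $-20$, which has the wrong sign. Yet \eqref{bias} gives $\pi_{l,t}=0.10$, so $\zeta_t=0.05$ and $\lambda_t=2$. The last cohort, which never had a control group, has a CLATT of $(8-2)/(0.13-0.05)=75$.

The same argument tolerates a period effect. If $\beta_{e,t}=k_e+c_t$, then \eqref{basic} becomes
\begin{equation}\label{linear}
y_{e,t}-k_ex_{e,t}=(\lambda_t-c_t\zeta_t)+c_tx_{e,t}-\zeta_tk_e,
\end{equation}
which is linear in three coefficients. Solving it proves the following lemma.

\begin{Lemma}\label{lem2}
Suppose Assumptions \ref{as1}--\ref{as4} hold, and $\beta_{e,t}=k_e+c_t$ for the cohorts in a set $S$, where the $k_e$ are known. Then $\zeta_t$, $\lambda_t$ and all the CLATTs of period $t$ are identified in either of the following cases.
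\begin{itemize}
\item[(i)] $c_t$ is known to be zero, and the $k_e$, $e\in S$, are not all equal.
\item[(ii)] The points $(x_{e,t},k_e)$, $e\in S$, do not lie on a line.
\end{itemize}
\end{Lemma}

\subsection{The identification theorem}
A \emph{model} is any set $\cM\subset\R^{\cC}$ known to contain $\beta$. It may depend on the CLATTs identified before period $L$. We say that the design is \emph{point identified} if $(u,v)=0$ is the only change of trends that satisfies \eqref{feas} and gives $\beta'\in\cM$. In that case all the trends, first stages and CLATTs are identified. It is \emph{locally identified} if $(u,v)=0$ is isolated among such changes.

The dimension of a set is the smallest integer $d$ such that the set is covered by countably many $C^1$ images of open subsets of $\R^d$. This is the usual dimension for manifolds and for sets defined by polynomial equations and inequalities.

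By \eqref{equiv}, a change of trends alters the CLATTs exactly on the support of $\psi(u,v)$. For each possible support, we compare the number of restrictions with the number of unknowns.

\begin{Def}
Let $\cJ$ be the collection of supports of $\psi(u,v)$ over $(u,v)\neq0$. For $J\in\cJ$, let
\begin{align*}
\cM(J)&=\{\beta'\in\cM:\beta'=\beta\text{ outside }J\}, & \mathrm{res}(J)&=|J|-\dim\cM(J),\\
U(J)&=\{(u,v):\psi(u,v)=0\text{ outside }J\}, & \mathrm{free}(J)&=\dim U(J).
\end{align*}
\end{Def}

Call $\beta$ \emph{regular} if, near $\beta$, the model is an embedded $C^1$ manifold on which the projection onto each set of cells has constant rank. Every point of an affine model is regular, and regular points are open and dense in any manifold. At a regular point, let $V$ be the tangent space, and let $V(J)$ be its subspace of arrays that vanish outside $J$. The local number of restrictions is $\mathrm{res}_0(J)=|J|-\dim V(J)$.

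\begin{Theorem}[Identification after the last exposure]\label{thm1}
Suppose Assumptions \ref{as1}--\ref{as4} hold, and fix a model $\cM$ and $\beta\in\cM$. The following statements hold for every first stage $\pi$ outside a set of Lebesgue measure zero.
\begin{itemize}
\item[(i)] If $\mathrm{res}(J)>\mathrm{free}(J)$ for all $J\in\cJ$, the design is point identified.
\item[(ii)] If $\beta$ is regular and $\mathrm{res}_0(J)\ge\mathrm{free}(J)$ for all $J\in\cJ$, the design is locally identified.
\item[(iii)] Suppose $\beta$ is regular and every cell of $\cC$ has always-takers, that is, $E[D^\infty_{i,t}\mid E_i=e]>0$. If $\mathrm{res}_0(J)<\mathrm{free}(J)$ for some $J\in\cJ$, the design is not locally identified.
\end{itemize}
\end{Theorem}
\begin{proof} Given in Appendix \ref{apA}. \end{proof}

Theorem \ref{thm1} says that an order condition settles identification, without any separate rank condition. The condition is simplest when the $K$ CLATTs are distinct within each period of $P$. Suppose $J\in\cJ$ meets the set of periods $B$. In each of these periods, $J$ has either $K$ cells and two unknowns, or $K-1$ cells and one unknown. Hence $|J|-\mathrm{free}(J)=(K-2)|B|$. Let $\cM(B)$ be the set of arrays in $\cM$ that equal $\beta$ outside the periods $B$. It is the largest of these sets $\cM(J)$, so the condition in (i) is equivalent to
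\begin{equation}\label{count}
\dim\cM(B)<(K-2)|B|\qquad\text{for every nonempty }B\subset P.
\end{equation}

The content of the restrictions does not matter, and the researcher need not know where they apply. For instance, \eqref{count} holds if in each period at least three cohorts have the same CLATT as in period $L-1$, even if their identity is unknown and changes over time.

Heterogeneity is essential. If all cohorts have the same CLATT in some period, then $\emptyset\in\cJ$ and the inequality in (iii) holds. In that case, however, the bias in \eqref{bias} is zero. The heterogeneity that contaminates the bad comparisons is thus also what makes them reveal the trends.

\subsection{How many cohorts are needed}
We apply these results to five models. Models (a) and (b) are Assumptions 13 and 12 of Miyaji (2024a), here imposed without their first stage counterparts. Models (a)--(d) hold on all exposed cells, and the functions $a$, $b$ and $c$ are unrestricted. Model (e) concerns only $\cC$. Let $\Delta=L-e_1$ be the length of the rollout.

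\begin{Theorem}\label{thm2}
Suppose Assumptions \ref{as1}--\ref{as4} hold and the CLATTs are distinct within each period of $P$. Consider the following models.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llcl}
\hline
&Model&$K^*$&Further condition\\ \hline
(a)&$\beta_{e,t}=a_e$&3&none\\
(b)&$\beta_{e,t}=b_{t-e}$&3&none\\
(c)&$\beta_{e,t}=a_e+c_t$&4&none\\
(d)&$\beta_{e,t}=a_e+b_{t-e}+c_t$&5&consecutive dates, or $H\ge(\Delta+1)(2\Delta+1)$\\
(e)&$\operatorname{rank}\beta\le r$&$r+3$&$(K-r)(H-r)>2H$\\ \hline
\end{tabular}
\end{center}
In (e), let $1\le r<\min\{K,H\}$ and let the columns of $\beta$ for any $r$ periods be linearly independent.
\begin{itemize}
\item[(i)] If $K\ge K^*$ and the further condition holds, the design is point identified for almost every $\pi$. In (a) and (b) this holds for every $\pi$.
\item[(ii)] If $K<K^*$, $\beta$ is regular and every cell of $\cC$ has always-takers, then for almost every $\pi$ the design is not locally identified. In (e), the same holds whenever $(K-r)(H-r)<2H$.
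\end{itemize}
\end{Theorem}
\begin{proof} Given in Appendix \ref{apA}. \end{proof}

Models (b) and (d) identify treatment effects at lengths of exposure that are never observed alongside an unexposed cohort. Model (e) uses no Wald-DID from before period $L$, and neither its factors nor its loadings need be known. Regularity is automatic in (a)--(d).

\subsection{Nonparametric restrictions}
Theorem \ref{thm1} does not cover shape restrictions, which do not lower dimension. Nor does it say whether identification survives small errors. The next result addresses both points. It also applies when cohorts are split into regions, provided Assumptions \ref{as3} and \ref{as4} hold across regions.

Fix $t\in P$ and drop it from the notation. Let $\|\cdot\|$ be the root mean square over cohorts, and let $M\ge1$. To describe a typical first stage, we hold the CLATTs fixed and draw the first stage at random.

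\begin{Theorem}\label{thm3}
Suppose Assumptions \ref{as1}--\ref{as4} hold, and fix $\beta\in\cM\subset[-M,M]^K$. Suppose that, for some $\tau,\sigma\in(0,1]$ and $\varepsilon\in[\exp(-K),1]$:
\begin{itemize}
\item[(i)] no interval of length $\tau$ contains more than half of the $\beta_e$;
\item[(ii)] the $\pi_e$ are independent, with densities bounded by $1/\sigma$;
\item[(iii)] $\cM$ can be covered by at most $\exp(K)$ balls of $\|\cdot\|$-radius $\varepsilon$.
\end{itemize}
Then, with probability at least $1-\exp(-K)$, all $\beta'\in\cM$, $\zeta'\in[-1,1]$ and $\lambda'\in\R$ with $\|y-\lambda'-\beta'(x-\zeta')\|\le\varepsilon$ satisfy
\[
|\zeta'-\zeta|+|\lambda'-\lambda|\le\frac{C\varepsilon}{\sigma\tau}.
\]
Here products are taken cohort by cohort, and $C$ depends only on $M$.
\end{Theorem}
\begin{proof} Given in Appendix \ref{apA}. \end{proof}

For any probability measure, the monotone functions with values in $[-M,M]$ can be covered by $\exp(C'M/\varepsilon)$ balls of $L_2$-radius $\varepsilon$, where $C'$ is universal (van der Vaart and Wellner, 1996, Theorem 2.7.5). So if the CLATTs are monotone in some known order, we can take $\varepsilon$ of order $1/K$. The order may be the exposure date. It may also be the ranking in period $L-1$, in which case we apply the theorem to the cohorts exposed by then. For fixed $\sigma$ and $\tau$, the identified set for the trends then has diameter $O(1/K)$, however the levels of the effects change.

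The theorem requires only an approximate fit. It therefore also bounds the consequences of sampling error, or of violations of parallel trends, whose size is of order $\varepsilon$.

\section{Estimation}\label{sec4}
We now study estimation under model (c), which says that the CLATTs follow parallel trends. We allow the model to hold only approximately, and we allow many small groups, whose individual Wald-DID estimates may be very noisy.

Fix $s<L\le t$. There are $G$ groups exposed by period $s$. They are cohorts or regions within cohorts, and Assumptions \ref{as3} and \ref{as4} hold across them. We observe $n$ independent draws from each group, and put $N=Gn$. We also observe at least $N/M$ further independent units that are not yet exposed in period $s$, where $M\ge2$ is a fixed constant. The targets are the average first stage and the complier-weighted CLATT of the $G$ groups:
\[
\bar\pi=\frac1G\sum_g\pi_{g,t},\qquad \bar\beta=\frac{\sum_g\pi_{g,t}\beta_{g,t}}{\sum_g\pi_{g,t}}.
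\]

\subsection{The estimator}
Let $p_g=\pi_{g,s}$ and $d_g=\pi_{g,s}\beta_{g,s}$ be the first stage and reduced form in period $s$. Write $\beta_{g,t}-\beta_{g,s}=c+\eta_g$ with $\sum_g\eta_g=0$. Repeating the derivation of \eqref{linear} and multiplying by $p_g$ removes all ratios:
\begin{equation}\label{reg}
p_gy_{g,t}-d_gx_{g,t}=w_g^\top\theta+p_g\pi_{g,t}\eta_g,
\end{equation}
where $w_g=(p_g,\ p_gx_{g,t},\ d_g)^\top$ and $\theta=(\lambda_t-c\zeta_t,\ c,\ -\zeta_t)^\top$.

Take four disjoint folds of size $\lfloor n/4\rfloor$ in each group. For fold $j$, let $\hat x^j_g$ and $\hat y^j_g$ be the mean changes in the treatment and the outcome from period 1 to $t$. Let $\hat p^j_g$ and $\hat d^j_g$ be their DID estimates from period 1 to $s$, with the not yet exposed units as controls. Put
\[
z_g=(\hat p^1_g,\ \hat p^1_g\hat x^2_g,\ \hat d^1_g)^\top,\qquad \hat w_g=(\hat p^3_g,\ \hat p^3_g\hat x^4_g,\ \hat d^3_g)^\top,
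\]
\[
\hat\theta=\Big(\sum_gz_g\hat w_g^\top\Big)^{-1}\sum_gz_g\big(\hat p^3_g\hat y^4_g-\hat d^3_g\hat x^4_g\big),
\]
with $\hat\theta=0$ if the matrix is singular. The estimated trends are $\hat\zeta=-\hat\theta_3$ and $\hat\lambda=\hat\theta_1-\hat\theta_2\hat\theta_3$. Let $\bar x$ and $\bar y$ be the mean changes from period 1 to $t$ among the $N$ units. Define $\hat\pi$ as $\bar x-\hat\zeta$ truncated to $[1/M,1]$, and $\hat\beta$ as $(\bar y-\hat\lambda)/\hat\pi$ truncated to $[-M,M]$.

\subsection{The minimax rate}
Let $\mathcal P(q,\kappa)$ be the class of data generating processes that satisfy Assumptions \ref{as1}--\ref{as4} and the following conditions.
\begin{itemize}
\item[(i)] For every unit, the changes in the outcome from period 1 to $s$ and to $t$ have variance at most $M$. In the $G$ groups, $|\beta_{g,s}|\le M$, $|\beta_{g,t}|\le M$ and $\bar\pi\ge1/M$.
\item[(ii)] The smallest eigenvalue of $Q=G^{-1}\sum_gw_gw_g^\top$ is at least $q$.
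\item[(iii)] $G^{-1}\sum_g\eta_g^2\le\kappa^2$.
\end{itemize}
Thus $q$ measures the distance from the collinearity excluded in Lemma \ref{lem2}, and $\kappa$ measures the violation of parallel trends in the CLATTs.

\begin{Theorem}\label{thm4}
Let $G\ge4$, $n\ge4$, $0<q\le1/64$ and $\kappa\ge0$, and define
\[
\rho=\min\Big\{1,\ \frac{\kappa}{\sqrt q}+\frac1{\sqrt{Nq}}+\frac{\sqrt G}{Nq}\Big\}.
\]
There are constants $C_0,C_1>0$, depending only on $M$, such that
\[
\sup_{\mathcal P(q,\kappa)}E\big[(\hat\beta-\bar\beta)^2+(\hat\pi-\bar\pi)^2\big]\le C_1\rho^2,\qquad
\inf_{\tilde\beta}\sup_{\mathcal P(q,\kappa)}E\big[(\tilde\beta-\bar\beta)^2\big]\ge C_0\rho^2,
\]
where the infimum is over all estimators.
\end{Theorem}
\begin{proof} Given in Appendix \ref{apB}. \end{proof}

The three terms in $\rho$ are the costs of misspecification, of sampling error, and of having many groups. The estimator attains the rate without knowing $q$ or $\kappa$. If $q$ is fixed and $\kappa=O(N^{-1/2})$, the rate is $N^{-1/2}$, even with four units per group and an unrestricted effect for each group.

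\section{Extensions}\label{sec5}
\subsubsection*{Non-binary, ordered treatment}
Equation \eqref{basic} continues to hold if $\pi_{e,t}$ is the mean effect of exposure on the treatment and $\beta_{e,t}$ is the cohort specific average causal response (Miyaji, 2024a, Appendix C). Lemma \ref{lem2}, Theorem \ref{thm1}(i)--(ii) and Theorem \ref{thm2}(i) use only \eqref{basic} and a nonzero first stage, so they carry over.

\subsubsection*{Selection on gains}
The statements for almost every first stage, and Theorem \ref{thm3}, hold the CLATTs fixed while the first stage varies. They do not address models in which the CLATT changes as the pool of compliers grows. The linear case can be handled directly. Suppose $\beta_{e,t}=a_e+c_t+\gamma\pi_{e,t}$, and normalize $c_{L-1}=0$. Take two cohorts that are both exposed in two periods before $L$. If the double difference of their first stages is nonzero, the double difference of their CLATTs identifies $\gamma$. Period $L-1$ then gives $a_e$ for $e<L$. By \eqref{basic},
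\[
y_{e,t}-a_ex_{e,t}-\gamma x_{e,t}^2=(\lambda_t-c_t\zeta_t+\gamma\zeta_t^2)+(c_t-2\gamma\zeta_t)x_{e,t}-\zeta_ta_e.
\]
If the points $(x_{e,t},a_e)$, $e<L$, do not lie on a line, this identifies $\zeta_t$, then $c_t$, and then $\lambda_t$.

\subsubsection*{Parallel trends in untreated outcomes}
Our recovery of $\zeta_t$ uses the full strength of Assumption \ref{as4}. When take-up changes without exposure, that assumption also restricts the effects of the units who switch on their own (de Chaisemartin and D'Haultf{\oe}uille, 2018). Suppose instead that $Y_{i,t}(0)$ follows parallel trends, that nobody is treated in period 1, and that $\beta_{e,t}$ is the average effect on the treated in cell $(e,t)$. Then \eqref{basic} holds with $\zeta_t=0$ and $\pi_{e,t}=x_{e,t}$. For a model that uses no earlier Wald-DID, such as (e), Theorem \ref{thm1}(i) therefore recovers $\beta$ under either version of parallel trends. The researcher need not know which version holds.

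\section{Conclusion}\label{sec6}
Comparisons between exposed cohorts bias TWFEIV regressions, but they also contain the information that a control group would have supplied. We have characterized when this information can be recovered, shown that ordinal restrictions can suffice, and derived the minimax rate of estimation in a leading model. Some restriction on treatment effects is necessary, and precision falls when treatment effects or first stages vary little across cohorts. The restriction can be checked in applications by applying the method to a period before the last exposure and comparing the recovered trends with those of the cohorts not yet exposed.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Angrist, J. and A. Krueger (1995). Split-sample instrumental variables estimates of the return to schooling. \emph{J. Bus. Econ. Stat.} 13.
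\item Borusyak, K., X. Jaravel and J. Spiess (2024). Revisiting event-study designs: Robust and efficient estimation. \emph{Rev. Econ. Stud.} 91.
\item Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. \emph{Econometrica} 60.
\item Chen, X., P. Sant'Anna and H. Xie (2025). Efficient difference-in-differences and event study estimators. arXiv:2506.17729.
\item de Chaisemartin, C. (2010). A note on instrumented difference in differences. Manuscript.
\item de Chaisemartin, C., D. Ciccia, X. D'Haultf{\oe}uille and F. Knau (2024). Difference-in-differences estimators when no unit remains untreated. Working paper.
\item de Chaisemartin, C. and X. D'Haultf{\oe}uille (2018). Fuzzy differences-in-differences. \emph{Rev. Econ. Stud.} 85.
\item Dube, A., D. Girardi, \`O. Jord\`a and A. Taylor (2025). A local projections approach to difference-in-differences. \emph{J. Appl. Econom.} 40.
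\item Edmonds, J. (1970). Submodular functions, matroids, and certain polyhedra. In \emph{Combinatorial Structures and Their Applications}. Gordon and Breach.
\item Goodman-Bacon, A. (2021). Difference-in-differences with variation in treatment timing. \emph{J. Econom.} 225.
\item Hudson, S., P. Hull and J. Liebersohn (2017). Interpreting instrumented difference-in-differences. Manuscript.
\item Kwon, S. and L. Sun (2025). Estimating treatment effects under bounded heterogeneity. arXiv:2510.05454.
\item McManus, D. (1992). How common is identification in parametric models? \emph{J. Econom.} 53.
\item Mikusheva, A. and L. Sun (2022). Inference with many weak instruments. \emph{Rev. Econ. Stud.} 89.
\item Miyaji, S. (2024a). Two-way fixed effects instrumental variable regressions in staggered DID-IV designs. arXiv:2405.16467.
\item Miyaji, S. (2024b). Instrumented difference-in-differences with heterogeneous treatment effects. arXiv:2405.12083.
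\item Pesaran, M. H. (2006). Estimation and inference in large heterogeneous panels with a multifactor error structure. \emph{Econometrica} 74.
\item Raaschou-Pedersen, J. S. (2026). Doubly robust instrumented difference-in-differences. arXiv:2605.03699.
\item Rudelson, M. and R. Vershynin (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv. Math.} 218.
\item Sard, A. (1942). The measure of the critical values of differentiable maps. \emph{Bull. Amer. Math. Soc.} 48.
\item Sun, L. and S. Abraham (2021). Estimating dynamic treatment effects in event studies with heterogeneous treatment effects. \emph{J. Econom.} 225.
\item Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\item van der Vaart, A. and J. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Whiteley, W. (1996). Some matroids from discrete applied geometry. \emph{Contemp. Math.} 197.
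\item Wolf, C. (2023). The missing intercept: A demand equivalence approach. \emph{Am. Econ. Rev.} 113.
\end{list}}

\appendix
\section{Proofs for Sections \ref{sec2} and \ref{sec3}}\label{apA}
\subsection{Proof of Lemma \ref{lem1}}
By \eqref{basic}, $x_{e,t}-\zeta'_t$ must be the share of compliers. This share is positive, and compliers are treated, so \eqref{feas} is necessary. Equation \eqref{basic} also gives the formula for $\beta'$.

For the converse, set $(\zeta'_t,\lambda'_t)=(\zeta_t,\lambda_t)$ for $t<L$. In each exposed cell, let $\pi'_{e,t}=x_{e,t}-\zeta'_t$ and $\beta'_{e,t}=(y_{e,t}-\lambda'_t)/\pi'_{e,t}$. Let $\xi_i$ be uniform on $[0,1]$ and independent of the data. For a unit with $E_i=e\le t$, define
\[
D^\infty_{i,t}=D_{i,t}\,\mathbf1\big\{\xi_i>\pi'_{e,t}/E[D_{i,t}\mid E_i=e]\big\},\qquad Y_{i,t}(d)=Y_{i,t}+\beta'_{e,t}(d-D_{i,t}).
\]
For $t<E_i$, let $D^\infty_{i,t}=D_{i,t}$ and $Y_{i,t}(d)=Y_{i,t}$. Finally, let $D^{e}_{i,t}=D_{i,t}$ if $e=E_i$, and $D^{e}_{i,t}=D^\infty_{i,t}$ otherwise.

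These variables reproduce the data and satisfy Assumptions \ref{as1}--\ref{as3}, with first stage $\pi'$ and CLATTs $\beta'$. In an exposed cell, the never exposed trends are $x_{e,t}-\pi'_{e,t}=\zeta'_t$ and $y_{e,t}-\beta'_{e,t}\pi'_{e,t}=\lambda'_t$. In an unexposed cell, they are $x_{e,t}=\zeta'_t$ and $y_{e,t}=\lambda'_t$. Hence Assumption \ref{as4} holds. \qed

\subsection{Proof of Theorem \ref{thm1}}
We use two standard facts. A $C^1$ image in $\R^m$ of an open subset of $\R^d$ is null if $d<m$. For a $C^\infty$ map from an open subset of $\R^d$ to $\R^m$, almost every level set is either empty or a manifold of dimension $d-m$ (Sard, 1942). Throughout, $h=\beta'-\beta$, and products and quotients of arrays are taken cell by cell.

\paragraph{Part (i).}
Suppose $(u,v)\ne0$ satisfies \eqref{feas} and gives $\beta'\in\cM$. Let $J\in\cJ$ be the support of $\psi(u,v)$. It is nonempty, because $|J|\ge\mathrm{res}(J)>0$. Since $\pi_{e,t}-u_t>0$, equation \eqref{equiv} shows that $h$ also has support $J$. Therefore $\beta'\in\cM(J)$, $(u,v)\in U(J)$, and
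\[
\pi_{e,t}=u_t+\frac{\psi_{e,t}(u,v)}{\beta'_{e,t}-\beta_{e,t}}\qquad\text{for all }(e,t)\in J.
\]
The right side does not involve $\pi$. Substitute for $\beta'$ each of the countably many $C^1$ maps that cover $\cM(J)$, restricted to the open set where no denominator vanishes. This shows that the subvector $\pi_J$ lies in a fixed countable union of $C^1$ images of open sets of dimension $\dim\cM(J)+\mathrm{free}(J)<|J|$. That union is null in $\R^J$, so $\pi$ lies in a null subset of $\R^{\cC}$. Since $\cJ$ is finite, (i) follows.

\paragraph{The linearized system.}
Let $\beta$ be regular. Write \eqref{equiv} as $\Phi(\beta',u,v)\equiv(\beta'-\beta)(\pi-u)-\psi(u,v)=0$. The derivative of $\Phi$ at $(\beta,0,0)$ is
\[
\Lambda_\pi:V\times\R^{2H}\to\R^{\cC},\qquad\Lambda_\pi(h,u,v)=\pi h-\psi(u,v).
\]
Let $\delta=\max_{J\in\cJ}\{\mathrm{free}(J)-\mathrm{res}_0(J)\}$. We claim that
\begin{equation}\label{ker}
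\dim\ker\Lambda_\pi\le\max\{0,\delta\}\qquad\text{for almost every }\pi.
\end{equation}
Since $\pi>0$, a nonzero element of the kernel has $(u,v)\ne0$, and $h$ and $\psi(u,v)$ have the same support $J\in\cJ$. If $J=\emptyset$, the element lies in $\{0\}\times U(\emptyset)$, whose dimension is $\mathrm{free}(\emptyset)\le\delta$. Otherwise it lies in the level set at $\pi_J$ of the smooth map $(h,u,v)\mapsto\psi_J(u,v)/h_J$. This map is defined on the open subset of $V(J)\times U(J)$ where $h$ has support $J$. For almost every $\pi$, the level set is empty or a manifold of dimension
\[
\dim V(J)+\mathrm{free}(J)-|J|\le\delta.
\]
Thus $\ker\Lambda_\pi\setminus\{0\}$ is covered by finitely many manifolds of dimension at most $\delta$. A nonzero linear space with the origin removed cannot be covered by finitely many manifolds of smaller dimension. This proves \eqref{ker}.

\paragraph{Part (ii).}
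Here $\delta\le0$, so $\Lambda_\pi$ is injective for almost every $\pi$. Then $\Phi$ is injective near $(\beta,0,0)$ in $\cM\times\R^{2H}$. By \eqref{equiv}, $\beta'$ tends to $\beta$ as $(u,v)$ tends to zero. Hence $(u,v)=0$ is isolated.

\paragraph{Part (iii).}
Here $\delta\ge1$. Let $J$ attain the maximum. By the constant rank theorem, $\cM(J)$ is a manifold near $\beta$ with tangent space $V(J)$. The map $\Phi$ sends $\cM(J)\times U(J)$ into $\R^J$, and near $(\beta,0,0)$ this domain has dimension $|J|+\delta$. The derivative of the restricted map is a restriction of $\Lambda_\pi$. By \eqref{ker}, its kernel has dimension at most $\delta$, so it is onto.

The implicit function theorem now gives a manifold of solutions of dimension $\delta$ through $(\beta,0,0)$. Its other points have $(u,v)\ne0$, because $(u,v)=0$ forces $\beta'=\beta$. The presence of always-takers makes \eqref{feas} strict at the true trends, so nearby solutions satisfy \eqref{feas}. By Lemma \ref{lem1}, they are observationally equivalent to the truth. \qed

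\subsection{Proof of Theorem \ref{thm2}}
\paragraph{Part (i), models (a)--(c).}
In (a), the effects of cohorts $e_1$ and $e_2$ are identified in period $L-1$ and differ, so Lemma \ref{lem2}(i) applies. In (b), we use induction on $t\in P$. Cohort $e_1$ reached the exposure lengths $t-e_2$ and $t-e_3$ before period $t$. The CLATTs of cohorts $e_2$ and $e_3$ in period $t$ are therefore known, and Lemma \ref{lem2}(i) applies again. In (c), take $k_e=\beta_{e,L-1}$ for the first three cohorts. These numbers are distinct, so for almost every $\pi$ the three points $(x_{e,t},k_e)$ are not collinear. Lemma \ref{lem2}(ii) applies.

\paragraph{Part (i), model (d) with consecutive dates.}
Relabel time so that the cohorts are $1,\dots,K$. Adding $\alpha_1+\alpha_3e$ to $a_e$ and $\alpha_2+\alpha_3\ell$ to $b_\ell$ can be offset in $c_t$. We may therefore normalize $a_1=b_0=b_1=0$. For $2\le t\le K-1$,
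\[
\beta_{t,t}-\beta_{t-1,t}=a_t-a_{t-1},\qquad\beta_{1,t}-\beta_{2,t}=b_{t-1}-b_{t-2}-a_2.
\]
Thus $a_1,\dots,a_{K-1}$ and $b_0,\dots,b_{K-2}$ are identified. Now let $t\ge K$, and suppose $b_0,\dots,b_{t-2}$ are known. The numbers $k_e=a_e+b_{t-e}$, $e=2,3,4$, are known and distinct. For almost every $\pi$, Lemma \ref{lem2}(ii) identifies $c_t$ and all the CLATTs of period $t$. Cohort 1 then gives $b_{t-1}$, and the induction continues.

\paragraph{Part (i), model (d) with arbitrary dates.}
By \eqref{count}, it suffices to show that the arrays $h_{e,t}=a_e+b_{t-e}+c_t$ on $\cC$ that vanish outside the periods $B$ form a space of dimension less than $3|B|$. Normalize $a_{e_1}=0$. Each $t\in P$ links the exposure lengths $t-L$ and $t-L+\Delta$. If $t\notin B$, then $h_{e_1,t}=h_{L,t}$ gives
\[
b_{t-L+\Delta}=b_{t-L}+a_L.
\]
Hence $h$ is determined linearly by $a$, by any $\Delta$ consecutive values of $b$, and by two numbers for each $t\in B$, namely $c_t$ and $b_{t-L+\Delta}-b_{t-L}$. Since $K-1\le\Delta$, the dimension is at most $2\Delta+2|B|$. This suffices if $|B|>2\Delta$.

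If $|B|\le2\Delta$, the bound on $H$ implies that $P\setminus B$ contains consecutive periods $t_0,\dots,t_0+\Delta$. Put $\ell_0=t_0-L$ and $\dot b_\ell=b_{\ell+1}-b_\ell$. Differencing $h_{e,t}=h_{L,t}$ over these periods gives
\begin{equation}\label{per}
\dot b_{\ell+L-e}=\dot b_\ell\qquad\text{for every cohort }e\text{ and }\ell_0\le\ell<\ell_0+\Delta.
\end{equation}
The case $e=e_1$ shows that $\dot b$ is $\Delta$-periodic on $\{\ell_0,\dots,\ell_0+2\Delta-1\}$. Let $b^*$ be the sequence on the integers that has $\Delta$-periodic increments and equals $b$ on $\{\ell_0,\dots,\ell_0+2\Delta\}$. Its increments satisfy \eqref{per} over a full period, and hence for all $\ell$. So $a_e+b^*_{t-e}-a_L-b^*_{t-L}$ is constant in $t$, and it is zero at $t_0$.

It follows that $a_e+b^*_{t-e}$ depends only on $t$ and can be absorbed in $c_t$. Thus $h$ has a representation with $a=0$ and with $b=0$ at $\Delta$ consecutive lengths. The dimension is then at most $2|B|$.

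\paragraph{Part (i), model (e).}
Let $m=|B|$ and $j=\min\{r,H-m\}$. The columns of $\beta$ outside $B$ span a space of dimension $j$. The columns of any $\beta'\in\cM(B)$ lie in an $r$-dimensional subspace of $\R^K$ containing that space. Such subspaces form a manifold of dimension $(r-j)(K-r)$, so
\[
\dim\cM(B)\le(r-j)(K-r)+mr.
\]
If $j=r$, this is less than $(K-2)m$ because $K\ge r+3$. If $j=H-m$, it is less than $(K-2)m$ exactly when $2m<(K-r)(H-r)$, which holds because $m\le H$. Hence \eqref{count} holds.

\paragraph{Part (ii).}
We have $\cC\in\cJ$ and $\mathrm{free}(\cC)=2H$. By Theorem \ref{thm1}(iii), it suffices to show that $\dim V>(K-2)H$.

The parameters $a_L$, $b_{t-e_1}$ and $c_t$, for $t\in P$, enter no exposed cell before period $L$. Those that are present in the model can therefore vary freely. This gives $\dim V\ge1$, which settles $K=2$ in (a)--(d). For $K\ge3$, these parameters generate linearly independent arrays. Indeed, suppose a perturbation of them vanishes on $\cC$. By induction on $t$, cohort $e_2$ shows that $c_t$ is unchanged, and cohort $e_1$ shows that $b_{t-e_1}$ is unchanged. Cohort $L$ then shows the same for $a_L$. Thus $\dim V\ge H+1$ in (c) and $\dim V\ge2H+1$ in (d), as required.

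In (e), $\dim V=KH-(K-r)(H-r)$. This exceeds $(K-2)H$ when $(K-r)(H-r)<2H$, and in particular when $K\le r+2$. \qed

\subsection{Proof of Theorem \ref{thm3}}
Put $u=\zeta'-\zeta$, $v=\lambda'-\lambda$ and $h=\beta'-\beta$. The residual of cohort $e$ is
\[
R_e=\beta_e\pi_e-v-\beta'_e(\pi_e-u)=\psi_e(u,v)-h_e(\pi_e-u).
\]
We have $|u|\le2$, and $\|R\|\le\varepsilon$ implies $|v|\le9M$.

We first show that, for any $(u,v)$,
\begin{equation}\label{spread}
|\psi_e(u,v)|\ge\frac{\tau(|u|+|v|)}{6M}\quad\text{for at least half of the cohorts.}
\end{equation}
If $|v|\ge2M|u|$, every cohort has $|\psi_e|\ge|v|/2\ge(|u|+|v|)/3$. Otherwise $|u|\ge(|u|+|v|)/(3M)$, and by condition (i) at least half of the cohorts have $|\beta_e-v/u|\ge\tau/2$. This proves \eqref{spread}.

Next we build a net for $(\beta',u,v)$. Take the centers in condition (iii), projected onto $[-M,M]^K$, and grids of mesh $\varepsilon$ in $[-2,2]$ and $[-9M,9M]$. The net does not depend on $\pi$, and it has at most $95M\exp(3K)$ points. Moving to a nearest net point changes $\|R\|$ by at most $(3+M+1)\varepsilon$, and changes $|u|+|v|$ by at most $2\varepsilon$. It therefore suffices to exclude net points with
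\begin{equation}\label{badnet}
\|R\|\le6M\varepsilon\qquad\text{and}\qquad|u|+|v|\ge\frac{A\varepsilon}{\sigma\tau},
\end{equation}
where $A\ge864M^2$ is a constant. The theorem then holds with $C=A+2$.

Fix a net point that satisfies the second inequality in \eqref{badnet}, and a cohort that satisfies \eqref{spread}. Then $|\psi_e|\ge A\varepsilon/(6M\sigma)\ge24M\varepsilon$. Since $|\pi_e-u|\le3$, the event $|R_e|\le12M\varepsilon$ is impossible unless $|h_e|\ge|\psi_e|/6$. In that case it confines $\pi_e$ to a fixed interval of length $24M\varepsilon/|h_e|\le864M^2\sigma/A$. By condition (ii), these events are independent across cohorts, and each has probability at most $864M^2/A$.

If $\|R\|\le6M\varepsilon$, then $|R_e|\le12M\varepsilon$ for at least three quarters of the cohorts. At least $K/4$ of those cohorts satisfy \eqref{spread}. The probability that some net point satisfies \eqref{badnet} is therefore at most
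\[
95M\exp(3K)\,2^K\,(864M^2/A)^{K/4}.
\]
This is at most $\exp(-K)$ for a large enough $A$ that depends only on $M$. \qed

\section{Proof of the theorem in Section \ref{sec4}}\label{apB}
\subsection{Upper bound}
Below, $|\cdot|$ is the Euclidean or Frobenius norm, and $C$ denotes constants that depend only on $M$. The loss is bounded, so we may assume $\rho<1$, which implies $Nq>1$.

We have $|\theta_2|\le2M$, $|\theta_3|\le1$, $\bar\pi=E\bar x-\zeta_t$ and $\bar\beta=(E\bar y-\lambda_t)/\bar\pi$. Because of the truncations, the loss is at most
\[
C\min\{1,|\hat\theta-\theta|^2\}+C(\bar x-E\bar x)^2+C(\bar y-E\bar y)^2.
\]
The last two terms have expectation at most $C/N\le C\rho^2$. It remains to bound the first.

Let $\nu=(\nu_1,\nu_2)$ be the error of the control means as estimates of $(\zeta_s,\lambda_s)$. Then $E|\nu|^2\le C/N$, so $|\nu|\le\sqrt q/4$ except with probability $C/(Nq)$. Condition on a control sample in this event. The groups are then independent. Both $z_g$ and $\hat w_g$ have mean
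\[
w^*_g=w_g-(\nu_1,\ \nu_1x_{g,t},\ \nu_2)^\top,\qquad|w_g^*-w_g|\le2|\nu|\le\sqrt q/2.
\]
Hence $Q^*=G^{-1}\sum_gw^*_gw^{*\top}_g$ has smallest eigenvalue at least $q/4$. Let $W=(Q^*)^{-1/2}$. Its operator norm is at most $2/\sqrt q$, and $G^{-1}\sum_g|Ww^*_g|^2=3$.

The residual at the true parameter is
\[
\hat r_g=\hat p^3_g\hat y^4_g-\hat d^3_g\hat x^4_g-\hat w_g^\top\theta
=\hat p^3_g(\hat y^4_g-\theta_1-c\hat x^4_g)-\hat d^3_g(\hat x^4_g-\zeta_t).
\]
The two factors in parentheses have means $(\beta_{g,t}-c)\pi_{g,t}$ and $\pi_{g,t}$. Each product thus has independent factors with bounded means and variances at most $C/n$. It follows that $\operatorname{Var}\hat r_g\le C/n$. By \eqref{reg}, $r^*_g=E\hat r_g$ satisfies $|r^*_g|\le|\eta_g|+C|\nu|$. In the same way, $E|z_g-w^*_g|^2$ and $E|\hat w_g-w^*_g|^2$ are at most $C/n$. Moreover, $z_g$ is independent of $(\hat w_g,\hat r_g)$.

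Define
\[
\Gamma=\frac1G\sum_gWz_g\hat w_g^\top W,\qquad S=\frac1G\sum_gWz_g\hat r_g.
\]
Then $E\Gamma=I$. The $G\times3$ matrix with rows $(Ww^*_g)^\top/\sqrt G$ has orthonormal columns, so
\[
|ES|^2\le\frac1G\sum_gr_g^{*2}\le C(\kappa^2+|\nu|^2).
\]
For independent random vectors $X_1$ and $X_2$,
\[
E|X_1X_2^\top-EX_1\,EX_2^\top|^2=|EX_1|^2\,E|X_2-EX_2|^2+E|X_1-EX_1|^2\,E|X_2|^2.
\]
Applying this identity group by group gives
\[
E|\Gamma-I|^2\le\frac CG\Big(\frac1{nq}+\frac1{(nq)^2}\Big)\le C\rho^2,\qquad
E|S-ES|^2\le\frac CG\Big(\frac1n+\frac{\kappa^2+|\nu|^2+1/n}{nq}\Big).
\]
Since $Nq>1$, we obtain
\[
E|S|^2\le C\Big(\kappa^2+|\nu|^2+\frac1N+\frac{G}{N^2q}\Big)\le C(q\rho^2+|\nu|^2).
\]
Except with probability $C\rho^2$, we have $|\Gamma-I|\le1/2$, and then $|\hat\theta-\theta|=|W\Gamma^{-1}S|\le4|S|/\sqrt q$. Averaging over the control sample gives $E\min\{1,|\hat\theta-\theta|^2\}\le C\rho^2$.

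\subsection{Lower bound}
We use Le Cam's method (Tsybakov, 2009, Chapter 2). Suppose the target is constant on each of two mixtures, with values that differ by $\phi$. If the $\chi^2$ divergence between the mixtures is at most $1$, their total variation distance is at most $1/2$. Every estimator then has worst-case mean squared error at least $\phi^2/16$.

\paragraph{Construction.}
Put $\sigma=2\sqrt q\le1/4$, and arrange the groups in pairs. Both groups of pair $j$ have $a_g=(-1)^j$. Given a sign $\chi_j\in\{-1,1\}$, they have $\pi_g=1/2+\chi_j\sigma$ and $\pi_g=1/2-\chi_j\sigma$, respectively. If $G$ is odd, the remaining group has $a_g=1$ and $\pi_g=1/2$. For $\phi\in[0,1]$, let the units of group $g$ have
\[
D_{i,s}=1,\quad Y_{i,s}=a_g,\quad D_{i,t}\sim\mathrm{Bernoulli}(\pi_g),\quad Y_{i,t}=a_gD_{i,t}+\phi(\pi_g-\tfrac12)+\epsilon_i,
\]
where $\epsilon_i$ is an independent standard normal variable. In all other periods, and for the control units, let $D=Z$ and $Y=0$.

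The construction in the proof of Lemma \ref{lem1} rationalizes these data with $\lambda_t=-\phi/2$ and all other trends equal to zero. It gives $\beta_{g,s}=a_g$ and $\beta_{g,t}=a_g+\phi$. Conditions (i) and (iii) of the class hold, and $\bar\beta=G^{-1}\sum_ga_g+\phi$ for all signs.

For condition (ii), note that $w_g=(1,\pi_g,a_g)^\top$, and that each value of $a_g$ is taken by at least $G/4$ paired groups. For any $\alpha\in\R^3$,
\[
\alpha^\top Q\alpha\ge\tfrac12\big[(\alpha_1+\alpha_2/2)^2+\sigma^2\alpha_2^2+\alpha_3^2\big]\ge\tfrac14\sigma^2|\alpha|^2=q|\alpha|^2.
\]

\paragraph{Misspecification.}
Fix the signs and take $\phi=0$. By Lemma \ref{lem1}, the same data are rationalized by $\lambda_t=-v$ and $\beta_{g,t}=a_g+v/\pi_g$. Choose $v=\min\{1/4,\kappa/(8\sigma)\}$. Then $|\beta_{g,t}|\le2$ and $|v/\pi_g-2v|\le8\sigma v\le\kappa$, so this process also belongs to $\mathcal P(q,\kappa)$. Its target is larger by $2v$. The minimax risk is therefore at least a constant times $\min\{1,\kappa^2/q\}$.

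\paragraph{Sampling error.}
Draw the signs independently and uniformly. Put $\mu=\min\{1,n\sigma^2\}$, and compare $\phi=0$ with
\[
\phi=\tfrac18\min\{1,(N\sigma^2\mu)^{-1/2}\}.
\]
Pairs are independent under both mixtures. Within a pair, the treatments $\mathbf D$ have the same distribution under both. Given $\mathbf D$ and the sign, the $2n$ residuals $Y_{i,t}-a_gD_{i,t}$ are independent normal variables with unit variance. Their means are zero in the first mixture and $\pm\chi_j\sigma\phi$ in the second.

Let $\omega=2n\sigma^2\phi^2$, and let $\chi'$ and $\chi''$ be independent draws from the conditional distribution of $\chi_j$ given $\mathbf D$. The likelihood ratio of the pair has second moment
\[
E\exp(\omega\chi'\chi'')=\cosh\omega+m^2\sinh\omega,\qquad m^2=E\big[E[\chi_j\mid\mathbf D]^2\big].
\]
Let $f_+$ and $f_-$ be the distributions of $\mathbf D$ under the two signs. By subadditivity of the squared Hellinger distance,
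\[
m^2=\sum\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\sum\big(\sqrt{f_+}-\sqrt{f_-}\big)^2\le4n\big(1-\sqrt{1-4\sigma^2}\big)\le16n\sigma^2.
\]
Since also $m^2\le1$, we have $m^2\le16\mu$. The choice of $\phi$ gives $\omega\le\mu\le1$. Using $\cosh\omega\le1+\omega^2$ and $\sinh\omega\le2\omega$, the second moment is at most $1+33\mu\omega$. There are at most $G/2$ pairs, so the $\chi^2$ divergence between the mixtures is at most
\[
\exp(33N\sigma^2\mu\phi^2)-1\le\exp(33/64)-1<1.
\]
The minimax risk is therefore at least $\phi^2/16$. Finally,
\[
(N\sigma^2\mu)^{-1/2}=\max\Big\{\frac1{\sqrt{4Nq}},\ \frac{\sqrt G}{4Nq}\Big\}.
\]
The larger of the two lower bounds is thus at least a constant times $\rho^2$. \qed

\end{document}
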